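# Where Does a Finite Swarm Go? Escape, Equilibrium and Uniform-in-Time Mean-Field Limits for Consensus-Based Optimization with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The **δ-CBO**, **consensus freezing** and **consensus hopping** schemes are variants of consensus-based optimization (CBO) whose noise never vanishes. For a large weight parameter $\alpha$, their mean-field limits converge to a Gaussian centered near the global minimizer. We ask where these schemes go when the number $N\ge2$ of particles is fixed and time tends to infinity.

On long, steep slopes, a finite swarm turns out to respond to the length of a climb and not to its height. If a radial objective decreases along such slopes on more than half of all radii, every particle tends to infinity almost surely, even when the objective grows quadratically. If it increases along them on more than half of all radii, the system is ergodic. This criterion does not depend on $N$, $\alpha$, the noise level, the dimension or the scheme. For radial and one-dimensional objectives, we also find the exact small-noise large deviation rate of the invariant measure. In a double well, it selects the minimum farther from the barrier, regardless of depth.

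Consequently, uniform-in-time propagation of chaos is false under the standard CBO assumptions. We prove that it holds at rate $\mathcal O(N^{-1/2})$, for large $\alpha$, when $\sqrt f$ is a bounded perturbation of a norm. No unbounded growth of the perturbation can be allowed.

# 1 Introduction

Consensus-based optimization [15] searches for the minimizer $x^*$ of a function $f:\mathbb R^d\to\mathbb R$ by attracting $N$ particles to their consensus point $X^\alpha(\rho^N_t)$, where

$$X^\alpha(\mu)=\frac{\int x\,e^{-\alpha f(x)}\,d\mu(x)}{\int e^{-\alpha f(x)}\,d\mu(x)},\qquad \rho_t^N=\frac1N\sum_{i=1}^N\delta_{X^i_t}.$$

We study three variants with additive noise, introduced in [5, 16]:

$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_t)\big)dt+\sqrt s\,\delta\,dB^i_t,\tag{δ-CBO}$$

$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_{j\Delta t})\big)dt+\sqrt s\,\delta\,dB^i_t,\quad t\in[j\Delta t,(j+1)\Delta t),\tag{CF}$$

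$$X^i_{k+1}=X^\alpha(\rho^N_k)+\sigma\eta^i_{k+1},\qquad \eta^i_k\sim\mathcal N(0,I_d).\tag{CH}$$

Their mean-field limits converge globally [5], and Haug [11] proved that the particle systems follow these limits over finite time horizons. He also observed that the particle cloud never collapses, and that its error relative to the mean-field cloud is a pure translation. The objective can therefore move the cloud but cannot change its shape. This suggests a question: *where does the objective take a cloud of $N$ particles in the long run?*

The following picture explains the answer. On a steep slope, the consensus point is essentially the best particle, however steep the slope is. Climbing a slope of length $l$ then has probability about $e^{-\theta_*l/\sigma}$, where $\sigma$ is the width of the cloud and $\theta_*$ does not depend on $f$. An objective that rises over short stretches and falls over longer ones can thus grow quadratically and still drive the swarm outward.

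Chapter 3 makes this rigorous. Theorem 3.4 shows that, for radial objectives, escape and ergodicity are separated by the density $1/2$ of descending radii. It applies to

$$f(x)=\|x\|^2\Big(2+\sin(40\log\|x\|)+\tfrac14\sin(80\log\|x\|)\Big),\qquad f(0)=0.\tag{1.1}$$

This function has a Lipschitz gradient and lies between $\frac34\|x\|^2$ and $\frac{13}4\|x\|^2$. Nevertheless, $f(X^i_t)\to\infty$ almost surely for all three schemes, all parameters, all initial conditions and every $N\ge2$. Theorem 3.6 shows that the same mechanism governs ordinary multi-well problems: at small noise, the equilibrium minimizes $\int\operatorname{sgn}f'$ in place of $f$.

Chapter 4 treats uniform-in-time propagation of chaos, which was left open in [11]. Theorem 4.4 proves it under one additional growth condition, and Theorem 4.5 shows that this condition is sharp. Chapter 2 contains the background, and one technical proof is deferred to the Supporting Material.

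## 1.1 Related Work

Finite-horizon mean-field estimates are due to [6, 9] for classical CBO and to [11] for the schemes above. Uniform-in-time estimates are known for a rescaled consensus point [12], for truncated dynamics [1], for bounded Lipschitz objectives with weak multiplicative noise [8], and for a kinetic model [10].

Closest to Chapter 4 is the work of Bianchi, Dragomir and Priser [2]. They obtain long-time particle bounds with additive noise after clipping the consensus point to a fixed ball. Example (1.1) shows that the schemes above need either such a modification or a further assumption on $f$. The decomposition into independent Ornstein–Uhlenbeck processes and a common translation comes from [2, 5, 11]. The local contractivity of the mean-field consensus map comes from [5].

Cerf [3, 4] used Freidlin–Wentzell theory to study genetic algorithms on finite spaces and found a critical population size above which global optima are selected; see also François [7]. The idea that the cost of moving a whole population determines its equilibrium is taken from that work. Our test functions adapt the classical scale function of a one-dimensional diffusion or random walk, as used for example in [17]. To our knowledge, the escape criterion, the explicit rate function and the sharp growth condition are new.

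## Notation

- $\|\cdot\|$ is the Euclidean norm. For $Y\in(\mathbb R^d)^N$, we put $|Y|=\max_i\|Y^i\|$.
- $\omega_\alpha=e^{-\alpha f}$, and $w^i_t=\omega_\alpha(X^i_t)/\sum_j\omega_\alpha(X^j_t)$ are the consensus weights.
- $\nu+z$ is the translate of a measure $\nu$ by $z$. The space $\mathcal P_p$ consists of the probability measures with finite $p$th moment, and $W_2$ is the Wasserstein-2 distance.
- The lower density of $G\subset[0,\infty)$ is $\liminf_{y\to\infty}\operatorname{Leb}(G\cap[0,y])/y$.
- The constants $c,C>0$ may change from line to line.

# 2 Preliminaries

We collect three standard tools, write the schemes in a common form and state the assumptions.

## 2.1 Tools from Probability Theory

**Lemma 2.1** (Gaussian concentration [13]). *Let $\Psi$ be a function of independent standard Gaussian variables and Brownian paths that is $l$-Lipschitz for the Cameron–Martin norm. Then $\mathbb Ee^{\theta(\Psi-\mathbb E\Psi)}\le e^{\theta^2l^2/2}$ for all $\theta\in\mathbb R$.*

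**Lemma 2.2** ([14, Proposition 6.2.8, Theorems 11.3.4, 13.3.3, 14.3.7]). *Let $P$ be a Feller kernel on $\mathbb R^n$ such that every $P(x,\cdot)$ is equivalent to Lebesgue measure.*

*(a) Suppose that $V\ge0$ and $PV$ are locally bounded, and that $PV\le V-c$ outside a compact set. Then $P$ has a unique invariant probability measure $\pi$, and the chain converges to $\pi$ in total variation from every initial law.*

*(b) In that case, $PV\le V-h_1+h_2$ implies $\int h_1\,d\pi\le\int h_2\,d\pi$ for any finite functions $V,h_1,h_2\ge0$.*

**Lemma 2.3** (a case of [18, Theorem 2.14.1]). *Let $h$ be bounded and Lipschitz on $\mathbb R^d$, and let $\mathcal B\subset\mathbb R^d$ be bounded. If $\nu^N$ is the empirical measure of $N$ independent samples from any law $\nu$, then*

$$\mathbb E\sup_{z\in\mathcal B}\Big\|\int h(z+\cdot)\,d(\nu^N-\nu)\Big\|^2\le\frac{C(h,\mathcal B)}N.$$

## 2.2 A Common Form for the Three Schemes

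Put $\sigma^2=\delta^2/(2\lambda)$. After a linear time change, δ-CBO reads

$$dX^i_t=-\big(X^i_t-X^\alpha(\rho^N_t)\big)dt+\sqrt2\,\sigma\,dB^i_t.\tag{2.1}$$

We observe CF at its freezing times. With $g=e^{-s\lambda\Delta t}$, it satisfies

$$X^i_{t+1}=gX^i_t+(1-g)X^\alpha(\rho^N_t)+\sigma\sqrt{1-g^2}\,\eta^i_{t+1},\qquad t\in\mathbb N_0.\tag{2.2}$$

The case $g=0$ is CH, with the convention $0^0=1$. From now on, a *scheme* is either (2.1), or (2.2) with a fixed $g\in[0,1)$.

For (2.1), set $g=e^{-1}$ and $\kappa=1$, and let $m$ be Lebesgue measure. For (2.2), set $\kappa=1-g$, and let $m$ be $\kappa$ times counting measure on $\mathbb N_0$. Integrals $\int_u^t$ are taken over $[u,t)$. In both cases,

$$\int_u^tdm=\kappa(t-u),\qquad\int_0^\infty g^t\,dm(t)=1.$$

We always take $f$ locally Lipschitz. The consensus point lies in the convex hull of the particles, so the drift of (2.1) is locally Lipschitz with linear growth. All schemes are therefore well posed and Feller. Their transition kernels $P_\tau$, $\tau\in\mathbb N$, are equivalent to Lebesgue measure, by Girsanov's theorem in the case of (2.1).

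We call the system *ergodic* if the conclusion of Lemma 2.2(a) holds for it. It suffices to check this for one $P_\tau$, because the kernels commute and contract total variation.

## 2.3 Assumptions

The standard assumptions, as in [11], are the following.

- **(A1)** $f\ge0$ has a unique global minimizer $x^*$, and $|f(x)-f(y)|\le C_1(1+\|x\|+\|y\|)\|x-y\|$.
- **(A2)** $f(x)-f(x^*)\le C_2(1+\|x\|^2)$.
- **(A3)** $f(x)-f(x^*)\ge C_3\|x\|^2$ outside a ball, with $C_3>0$.

Let the $X_0^i$ be independent with law $\bar\rho_0$. The mean-field particles $\bar X^i_t$ have the same initial data and noise, with $\rho^N_t$ replaced by $\bar\rho_t=\operatorname{Law}(\bar X^i_t)$.

**Lemma 2.4** ([11, Theorems 4.3–4.5]). *Assume (A1)–(A3) and $\bar\rho_0\in\mathcal P_6$. For each scheme and each $T<\infty$, we have $\mathbb E\sup_{t\le T}\|X^i_t-\bar X^i_t\|^2\le C_T/N$.*

# 3 The Finite Swarm at Large Times

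Throughout this chapter, the scheme and $N\ge2$ are fixed, and (A1)–(A3) are not assumed. We first identify the cost of climbing. We then prove a drift inequality, from which both main theorems of the chapter follow.

The system $X/\sigma$ follows the same scheme with noise level $1$ and objective $f(\sigma\,\cdot)$. We therefore take $\sigma=1$ in Sections 3.1 and 3.2.

## 3.1 The Climbing Exponent

Let $M_t=\frac1N\sum_iX^i_t$ be the mean and $Y^i_t=X^i_t-M_t$ the shape of the cloud. Splitting the noise into its average and the orthogonal complement gives

$$Y_t=g^tY_0+\widetilde Y_t,\qquad M_t=M_0+\int_0^t\sum_iw^i_uY^i_u\,dm(u)+\beta_t.\tag{3.1}$$

Here $\widetilde Y$ and $\beta$ are independent, centered, rotation-invariant Gaussian processes that depend only on the noise. The vector $\widetilde Y_t$ has the law of $\sqrt{1-g^{2t}}\,(\eta^i-\frac1N\sum_j\eta^j)_i$, for independent standard Gaussian vectors $\eta^i$. Moreover, $\beta_t\sim\mathcal N(0,vtI_d)$, where $v=2/N$ for (2.1) and $v=(1-g^2)/N$ for (2.2).

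For $\tau\in\mathbb N$ and a unit vector $e$, define

$$\xi_\tau(e)=\int_0^\tau\max_i\langle e,\widetilde Y^i_u\rangle\,dm(u)+\langle e,\beta_\tau\rangle,\qquad\zeta_\tau=|\widetilde Y_\tau|.$$

Thus $\xi_\tau(e)$ is the progress of a cloud that always follows its foremost particle in direction $e$. The joint law of $(\xi_\tau(e),\zeta_\tau)$ does not depend on $e$.

**Lemma 3.1.** *For all $\theta,b\in\mathbb R$, the limit*

$$\Lambda(\theta)=\lim_{\tau\to\infty}\frac1\tau\log\mathbb E\,e^{-\theta\xi_\tau+b\zeta_\tau}$$

*exists and does not depend on $b$. There is $\theta_*>0$ such that $\Lambda<0$ on $(0,\theta_*)$ and $\Lambda>0$ on $(\theta_*,\infty)$.*

The proof is in the Supporting Material. We call $\theta_*$ the **climbing exponent**. It depends only on $N$ and the scheme. For CH, it is the positive solution of $\mathbb E\exp(-\theta\max_i\langle e,\eta^i\rangle)=1$.

## 3.2 A Drift Inequality

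Let $\ell:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. We measure the position of the cloud by

$$U_t=\ell(M_t)-3|Y_t|.$$

The second term pays for the memory of the initial shape. Given $L,\varepsilon_0>0$, we call $\ell$ *flat* at $M_0$ if, for some unit vector $e$,

$$-\varepsilon_0\le\ell(x)-\ell(M_0)-\langle e,x-M_0\rangle\le\varepsilon_0\qquad\text{whenever }\|x-M_0\|\le L.$$

We call it *flat from below* if the left inequality holds. The function $\|\cdot\|$ is flat from below everywhere, by convexity. Both $\|\cdot\|$ and $-\|\cdot\|$ are flat once $\|M_0\|\ge L^2/\varepsilon_0$.

**Proposition 3.2.** *Let $0<\theta_-<\theta_*<\theta_+$. There are $\tau\in\mathbb N$ and $K,L,A,\varepsilon_0,c_0>0$, depending only on $d$, $N$, $\theta_\pm$ and the scheme, with the following property.*

*Let $\Phi:\mathbb R\to\mathbb R$ be Lipschitz with $-\theta_+\le\Phi'\le\theta_-$, and let $H$ be a primitive of $e^{-\Phi}$. Suppose that a deterministic initial configuration satisfies one of these conditions:*

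*(i) $|Y_0|>K$.*

*(ii) $\ell$ is flat from below at $M_0$, and $\Phi'=-\theta_+$ on $[\ell(M_0)-L,\ell(M_0)+L]$.*

*(iii) $\ell$ is flat at $M_0$, and $\alpha f(x)-\alpha f(x')\ge A\,(\ell(x')-\ell(x))$ for all $x,x'$ within distance $L$ of $M_0$ with $\ell(x)\le\ell(x')$.*

*Then*

$$\mathbb EH(U_\tau)\ge H(U_0)+c_0e^{-\Phi(U_0)}.\tag{3.2}$$

*Proof.* Put $J_\theta(x)=\int_0^xe^{-\theta u}du$. For $x$ of either sign,

$$H(U_0+x)-H(U_0)\ge e^{-\Phi(U_0)}J_\theta(x)\quad\text{if }\Phi'\le\theta\text{ between }U_0\text{ and }U_0+x.\tag{3.3}$$

Since $\Lambda(\theta_-)<0<\Lambda(\theta_+)$, Lemma 3.1 lets us fix $\tau$ such that $g^\tau\le1/3$ and

$$a:=\min\Big\{\mathbb EJ_{\theta_-}(\xi_\tau-3\zeta_\tau-1),\ \mathbb EJ_{-\theta_+}(-\xi_\tau-3\zeta_\tau-1)\Big\}>0.$$

The variable

$$\Gamma=(\tau+4)\sup_{u\le\tau}\big(|\widetilde Y_u|+\|\beta_u\|\big)$$

has Gaussian tails and dominates $|\xi_\tau(e)|+3\zeta_\tau$ for every $e$. Write $\Delta=U_\tau-U_0$. From (3.1) and $|Y_\tau|\le|Y_0|/3+\zeta_\tau$, we get

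$$\Delta\ge\ell(M_\tau)-\ell(M_0)+2|Y_0|-3\zeta_\tau,\tag{3.4}$$

$$|Y_0|-\Gamma\le\Delta\le4|Y_0|+\Gamma,\qquad\sup_{u\le\tau}\|X^i_u-M_0\|\le2|Y_0|+\Gamma.\tag{3.5}$$

As $a\le1/\theta_-$, we can choose $K\ge1$ so large that

$$\mathbb EJ_{\theta_-}(K-\Gamma)\ge\frac a2,\qquad\mathbb E\Big[(1+\Gamma)e^{\theta_+(1+\Gamma)}\mathbf 1_{\{\Gamma>K\}}\Big]\le\frac a4.\tag{3.6}$$

Set $L=5K$, $\varepsilon_0=1/(3\tau+1)$, $A=N/\varepsilon_0$ and $c_0=a/2$. Since $H$ is increasing, we may replace $\Delta$ by any lower bound before applying (3.3).

In case (i), we have $\Delta\ge K-\Gamma$, and (3.2) follows from (3.3) with $\theta=\theta_-$. We may now assume $|Y_0|\le K$. On the event $\{\Gamma\le K\}$, all particles stay within distance $L$ of $M_0$ up to time $\tau$.

In case (ii), we use only that $\sum_iw^i_u\langle e,Y^i_u\rangle\ge\min_i\langle e,Y^i_u\rangle$. By (3.1),

$$\langle e,M_\tau-M_0\rangle\ge-\xi_\tau(-e)-|Y_0|.$$

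On $\{\Gamma\le K\}$, inequality (3.4) then gives $\Delta\ge-\xi_\tau(-e)-3\zeta_\tau-1$. This lower bound has absolute value at most $2K$, and $|U_0-\ell(M_0)|\le3K$. Hence (3.3) applies to it with $\theta=-\theta_+$.

In case (iii), work again on $\{\Gamma\le K\}$ and put $d_i=\max_j\ell(X^j_u)-\ell(X^i_u)$. Then $w^i_u\le e^{-Ad_i}$, so $\sum_iw^i_ud_i\le N/A=\varepsilon_0$. Flatness gives

$$\sum_iw^i_u\langle e,Y^i_u\rangle\ge\max_i\langle e,Y^i_u\rangle-3\varepsilon_0.$$

By (3.1) and (3.4), we obtain $\Delta\ge\xi_\tau(e)-3\zeta_\tau-1$. We apply (3.3) to this bound with $\theta=\theta_-$.

In both cases, on $\{\Gamma>K\}$ we use $\Delta\ge-\Gamma$ and $\theta=\theta_-$. Since $|J_\theta(x)|\le|x|e^{\theta_+|x|}$ for $|\theta|\le\theta_+$, estimate (3.6) yields

$$e^{\Phi(U_0)}\big(\mathbb EH(U_\tau)-H(U_0)\big)\ge a-\frac a4-\frac a4=c_0.\qquad\square$$

## 3.3 Escape and Ergodicity

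**Definition 3.3.** Let $F:[0,\infty)\to\mathbb R$ be locally Lipschitz. Let $G=\bigcup_k[a_k,b_k]$, where $0\le a_1<b_1<a_2<\dots$ and $b_k-a_k\to\infty$. We call $G$ a **descent set** if $\operatorname{ess\,sup}_{[a_k,b_k]}F'\to-\infty$. We call it an **ascent set** if $\operatorname{ess\,inf}_{[a_k,b_k]}F'\to+\infty$.

**Theorem 3.4.** *Let $f(x)=F(\|x\|)$. The following hold for every scheme, all $d\ge1$, $N\ge2$ and $\alpha,\sigma>0$, and every initial law.*

*(a) If $F$ has a descent set of lower density greater than $1/2$, then $\min_i\|X^i_t\|\to\infty$ almost surely as $t\to\infty$.*

*(b) If $F$ has an ascent set of lower density greater than $1/2$, then the particle system is ergodic.*

*Proof.* The hypotheses are invariant under scaling, so let $\sigma=1$. Let $q>1/2$ be the lower density. Choose $\theta_-<\theta_*<\theta_+$ with $q\theta_->(1-q)\theta_+$, and take the constants of Proposition 3.2.

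Choose $k_0$ such that $a_{k_0}\ge L^2/\varepsilon_0$ and such that, on $[a_k,b_k]$ for all $k\ge k_0$, we have $\alpha F'\le-A$ in case (a) and $\alpha F'\ge A$ in case (b). The set

$$G'=\bigcup_{k\ge k_0}[a_k+2L,\,b_k-2L]$$

still has lower density $q$, because the interval lengths tend to infinity.

(a) Take $\ell=\|\cdot\|$. Define $\Phi$ by $\Phi(0)=0$, $\Phi'=\theta_-$ on $G'$, and $\Phi'=-\theta_+$ on $\mathbb R\setminus G'$. By the choice of $\theta_\pm$, we have $\Phi(u)\ge c|u|-C$. Thus $H$ is bounded.

Condition (iii) holds if $\operatorname{dist}(\|M_0\|,G')\le L$, and condition (ii) holds otherwise. So (3.2) holds for every configuration. By the Markov property, $H(U_{k\tau})$ is a bounded submartingale, and

$$\sum_k\mathbb Ee^{-\Phi(U_{k\tau})}<\infty.\tag{3.7}$$

Since $H$ is strictly increasing, $U_{k\tau}$ converges almost surely in $[-\infty,\infty]$. A finite limit is excluded by (3.7). The limit $-\infty$ is excluded because $U_{k\tau}\ge-3|Y_{k\tau}|$ and the shapes are tight. Hence $U_{k\tau}\to\infty$.

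It remains to treat intermediate times. By (3.5), we have $\|X^i_t\|\ge U_{k\tau}-\Gamma_k$ for $k\tau\le t\le(k+1)\tau$. Here $\Gamma_k$ is a copy of $\Gamma$ independent of the past $\mathcal F_{k\tau}$. When $U_{k\tau}\ge0$,

$$\mathbb P\big(\Gamma_k>U_{k\tau}/2\mid\mathcal F_{k\tau}\big)\le Ce^{-\theta_-U_{k\tau}}\le Ce^{-\Phi(U_{k\tau})}.$$

By (3.7) and the conditional Borel–Cantelli lemma, $\Gamma_k\le U_{k\tau}/2$ for all large $k$. This proves (a).

(b) Take $\ell=-\|\cdot\|$, so that $U_t\le0$. Let $\Phi(0)=0$, with $\Phi'(u)=\theta_-$ if $-u\in G'$ and $\Phi'(u)=-\theta_+$ otherwise. Now $\Phi$ is bounded above on $(-\infty,0]$.

Outside the compact set $\{\|M_0\|\le L^2/\varepsilon_0,\ |Y_0|\le K\}$, one of (i)–(iii) holds. There, the function $V=H(0)-H(U_0)\ge0$ satisfies $P_\tau V\le V-c$. The function $P_\tau V$ is locally bounded by (3.5), so Lemma 2.2(a) applies. $\square$

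**Example 3.5.** Consider (1.1), and write $\chi(u)=\sin u+\frac14\sin2u$. With $u=40\log y$,

$$F'(y)=y\big(4+2\chi(u)+40\chi'(u)\big),\qquad\chi'(u)=\cos^2u+\cos u-\tfrac12.$$

If $\cos u\le\frac14$, then $\chi'(u)\le-\frac3{16}$, and so $F'(y)\le-y$. In the variable $\log y$, this condition defines intervals of length $l=(\pi-\arccos\frac14)/20>0.09$, repeated with period $\pi/20$. The corresponding intervals in $y\ge1$ form a descent set of lower density

$$\frac{e^l-1}{e^{\pi/20}-1}>\frac{0.09}{0.171}>\frac12.$$

Every swarm with $N\ge2$ therefore escapes, although $f$ satisfies (A1)–(A3).

## 3.4 The Equilibrium at Small Noise

We now consider finitely many wells. Let $f=F\circ r$, where either $r(x)=\|x\|$ on $\mathbb R^d$, or $d=1$ and $r(x)=x$. Let $\mathcal R$ be the range of $r$. We assume that $F$ is locally Lipschitz, that it is $C^1$ with $F'\ne0$ outside a finite set $\mathcal Z\ni0$, and that $\operatorname{sgn}(y)F'(y)\to\infty$ as $|y|\to\infty$. Define $S$ on $\mathcal R$ by

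$$S'=\operatorname{sgn}F',\qquad\min_{\mathcal R}S=0.$$

**Theorem 3.6.** *Fix a scheme and $N\ge2$. For all $\alpha,\sigma>0$, the particle system is ergodic, with invariant law $\pi_{\alpha,\sigma}$. If $\sigma\to0$ and $\alpha\sigma\to\infty$, then for every nonempty interval $I$ that is open in $\mathcal R$,*

$$\sigma\log\pi_{\alpha,\sigma}\big(r(M)\in I\big)\longrightarrow-\theta_*\inf_IS.$$

*Proof.* For ergodicity, repeat the proof of Theorem 3.4(b) with $\Phi(u)=\theta_-u$. Condition (i) or (iii) then holds outside a compact set.

Start the system from $\pi=\pi_{\alpha,\sigma}$, and let $y=r(M_0)$ in the original units. The symbols $U,Y,\Delta,\Gamma$ will refer to the rescaled system $X/\sigma$. Letting $t\to\infty$ in (3.1) shows that $Y_0$ has a fixed Gaussian law. Hence $\Xi=4|Y_0|+\Gamma$ has Gaussian tails, uniformly in $\alpha$ and $\sigma$.

Fix $b\in\mathcal R\setminus\{0\}$ and a small $\varepsilon>0$, and put $\theta_\pm=\theta_*\pm\varepsilon$. We claim that, for small $\sigma$ and large $\alpha\sigma$,

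$$\pi(y\in I)\le\exp\Big(\frac{\theta_*S(b)-\theta_-\inf_IS+C\varepsilon}\sigma\Big)\,\pi(|y-b|\le2\varepsilon)+e^{-c/\sigma^2}.\tag{3.8}$$

Here $C$ does not depend on $\varepsilon$, while $c$ may.

We first treat the event $\{y\le b\}$. Take $\ell=r$, so that $\sigma U_0=y-3\sigma|Y_0|$. Let $G_\varepsilon$ be the set of points of $\mathcal R$ where $F'<0$ and the distance to $\mathcal Z$ exceeds $\varepsilon$. Set $\Phi'(u)=\theta_-$ if $\sigma u\in G_\varepsilon$, and $\Phi'(u)=-\theta_+$ otherwise.

The function $|F'|$ is bounded below at distance at least $\varepsilon/2$ from $\mathcal Z$. Thus, for small $\sigma$ and large $\alpha\sigma$, condition (iii) holds whenever $\operatorname{dist}(y,G_\varepsilon)\le\sigma L$. Otherwise, condition (ii) holds.

Put $b'=b/\sigma$ and $V=(H(b')-H(U_0))_+$. The truncation matters only when $b'$ lies between $U_0$ and $U_\tau$. Therefore (3.2) gives

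$$P_\tau V\le V-c_0e^{-\Phi(U_0)}\mathbf 1_{\{U_0\le b'\}}+e^{-\Phi(b')}\,\mathbb E\Big[|\Delta|e^{\theta_+|\Delta|}\mathbf 1_{\{|U_0-b'|\le|\Delta|\}}\,\Big|\,X_0\Big].$$

We apply Lemma 2.2(b), use $|\Delta|\le\Xi$, and split according to whether $\Xi\le\varepsilon/\sigma$. This yields

$$c_0\,\mathbb E\Big[e^{\Phi(b')-\Phi(U_0)}\mathbf 1_{\{U_0\le b'\}}\Big]\le e^{C\varepsilon/\sigma}\pi(|y-b|\le2\varepsilon)+e^{-c/\sigma^2}.\tag{3.9}$$

On $\mathcal R$, outside the $\varepsilon$-neighborhood of $\mathcal Z$, we have $\Phi'(\cdot/\sigma)=-\theta_*S'-\varepsilon$. Also, $|y-b|\le S(y)+C$. On the event $\{y\le b,\ \Xi\le\varepsilon/\sigma\}$, it follows that $U_0\le b'$ and

$$\sigma\big(\Phi(b')-\Phi(U_0)\big)\ge\theta_*\big(S(y)-S(b)\big)-\varepsilon|y-b|-C\varepsilon\ge\theta_-S(y)-\theta_*S(b)-C\varepsilon.$$

Inserting this into (3.9) proves the required bound for $\pi(y\in I,\ y\le b)$.

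For the event $\{y\ge b\}$, take $\ell=-r$ and $b'=-b/\sigma$. Define $G_\varepsilon$ with $F'>0$, and set $\Phi'(u)=\theta_-$ if $-\sigma u\in G_\varepsilon$, and $\Phi'(u)=-\theta_+$ otherwise. The argument is unchanged once flatness is checked in the radial case. We need (3.2) only where $U_0\le b'$. There, either (i) holds or the rescaled mean has norm at least $b/\sigma-3K$, in which case $\ell$ is flat for small $\sigma$. This proves (3.8).

For the upper bound in the theorem, bound the probability on the right of (3.8) by $1$. Let $\sigma\to0$, then $\varepsilon\to0$, and finally $S(b)\to0$.

For the lower bound, take $b\in I\setminus\{0\}$ and apply (3.8) with $\mathcal R$ in place of $I$. The left side equals $1$, so

$$\liminf\sigma\log\pi(|y-b|\le2\varepsilon)\ge-\theta_*S(b)-C\varepsilon.$$

Let $\varepsilon\to0$ and optimize over $b$. $\square$

**Example 3.7.** Let $f(x)=\min\{9(x+1)^2,\ (x-2)^2+5\}$ on $\mathbb R$. The global minimizer is $-1$, the barrier is at $0$, and the other local minimizer is $2$. We have $S(-1)=1$ and $S(2)=0$. For every fixed $N\ge2$, the equilibrium concentrates at the wrong minimizer $2$, and the half-line $x<0$ has probability $e^{-(\theta_*+o(1))/\sigma}$. Increasing $\alpha$ further does not change this.

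# 4 Uniform-in-Time Propagation of Chaos

We now fix $\sigma$ and let $N$ grow. Throughout this chapter, we assume (A1)–(A3) and $\bar\rho_0\in\mathcal P_6$. Escape will be ruled out by the following condition.

- **(A4)** There are a norm $\psi$ on $\mathbb R^d$ and $K_0<\infty$ such that $|\sqrt f-\psi|\le K_0$.

This covers positive definite quadratics with perturbations of size $\mathcal O(1+\|x\|)$. The perturbation may create local minima arbitrarily far out.

Let $Z^i_t$ solve the scheme with the consensus point replaced by $0$ and with $Z^i_0=X^i_0$. These processes are independent. Let $\nu_t$ be their common law and $\nu^N_t$ their empirical measure. As in [11], we have $X^i_t=Z^i_t+z_t$ and $\bar X^i_t=Z^i_t+\bar z_t$, where

$$z_t=\int_0^t\big(X^\alpha(\nu^N_u+z_u)-z_u\big)dm(u),\qquad\bar z_t=\int_0^t\big(T_u(\bar z_u)-\bar z_u\big)dm(u),\tag{4.1}$$

and $T_t(z)=X^\alpha(\nu_t+z)$.

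The Outlook of [11] proposes assuming that $z\mapsto X^\alpha(\nu+z)$ is a global contraction for empirical measures $\nu$. This cannot hold, since $X^\alpha(\nu+z)-z$ is bounded when $\nu$ has finite support. We instead combine a bounded restoring force at large distances with contraction of $T_t$ on a ball.

## 4.1 Estimates for the Consensus Point

Let $\mu\in\mathcal P_2$, and let $\mu^\alpha$ be the probability measure proportional to $\omega_\alpha\mu$. Its relative entropy with respect to $\mu$ is nonnegative. For every set $\mathcal B$ with $\mu(\mathcal B)>0$, this and Jensen's inequality give

$$\int f\,d\mu^\alpha\le-\frac1\alpha\log\int\omega_\alpha\,d\mu\le\min\Big\{\int f\,d\mu,\ \ \sup_{\mathcal B}f+\frac1\alpha\log\frac1{\mu(\mathcal B)}\Big\}.\tag{4.2}$$

**Lemma 4.1.** *Let $\mathcal B\subset\mathbb R^d$ be bounded and convex. For all sufficiently large $\alpha$, the maps $T_t$, $t\ge1$, are $\frac12$-Lipschitz on $\mathcal B$, and $\sup_t\|\bar z_t\|<\infty$.*

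*Proof.* The measure $\nu_t$ is the convolution of $\operatorname{Law}(g^tX^1_0)$ with $\mathcal N(0,\sigma^2(1-g^{2t})I_d)$. Uniformly in $t\ge1$, its density therefore satisfies

$$ce^{-C\|x\|^2}\le p_t(x)\le C,\qquad\|\nabla p_t(x)\|\le C.\tag{4.3}$$

Let $\lambda_\alpha$ be the probability measure proportional to $\omega_\alpha\,dx$. By (A1), (A3) and the Laplace principle, $\varepsilon_\alpha:=\int\|x-x^*\|\,d\lambda_\alpha\to0$. We have

$$T_t(z)-x^*=\frac{\int(x-x^*)\,p_t(x-z)\,d\lambda_\alpha(x)}{\int p_t(x-z)\,d\lambda_\alpha(x)}.$$

The numerator and its derivative in $z$ are $\mathcal O(\varepsilon_\alpha)$. The denominator has a bounded derivative and is bounded below on $\mathcal B$, uniformly for large $\alpha$. This proves the first claim.

Next, apply (4.2) with the unit ball, and use (A3) and (4.3). This gives $\|T_t(z)\|^2\le C+C(1+\|z\|^2)/\alpha$. For large $\alpha$, we obtain $\|T_t(z)\|\le C+\|z\|/2$ for all $z$ and all $t\ge1$. The second claim now follows from (4.1). $\square$

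**Lemma 4.2.** *Assume (A4), and put $\gamma=\mathcal N(0,\sigma^2I_d)$. There are $\alpha_1,a,C_0\ge1$ such that, for all $\alpha\ge\alpha_1$, $\nu\in\mathcal P_2$ and $z\in\mathbb R^d$,*

$$\psi\big(X^\alpha(\nu+z)\big)\le\max\{\psi(z),a\}-1+C_0W_2(\nu,\gamma).$$

*Proof.* Put $\mu=\nu+z$ and $a=2K_0+3$. Convexity and (A4) give

$$\psi(X^\alpha(\mu))\le K_0+\Big(\int f\,d\mu^\alpha\Big)^{1/2}.$$

There are $p,\varepsilon>0$ such that $W_2(\nu,\gamma)\le\varepsilon$ implies $\nu(\{\psi(\cdot-y)<1\})\ge p$ for all $y$ with $\psi(y)\le a$. Indeed, the concentric $\psi$-balls of radius $1/2$ have $\gamma$-measure at least some $2p>0$, and Markov's inequality applies to an optimal coupling.

Suppose that $W_2(\nu,\gamma)\le\varepsilon$. Choose $y$ parallel to $-z$ with $\psi(y)\le a$ and $\psi(z+y)=(\psi(z)-a)_+$. Apply (4.2) with the unit $\psi$-ball centered at $z+y$. For $\alpha\ge\log(1/p)$, we get

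$$\psi(X^\alpha(\mu))\le2K_0+(\psi(z)-a)_++2=\max\{\psi(z),a\}-1.$$

If $W_2(\nu,\gamma)>\varepsilon$, the other bound in (4.2) gives $\psi(X^\alpha(\mu))\le\psi(z)+C(1+W_2(\nu,\gamma))$. This suffices for large $C_0$. $\square$

**Lemma 4.3.** *Assume (A4), and put $\mathcal W_t=W_2(\nu^N_t,\gamma)$. There are $R_1,N_0,C$ such that, for all $\alpha\ge\alpha_1$, $N\ge N_0$ and $t\ge0$, we have $\psi(\bar z_t)\le R_1$ and*

$$\mathbb ED_t^2\le\frac CN,\qquad\text{where }D_t=(\psi(z_t)-R_1)_++(\mathcal W_t-R_1)_+.$$

*Proof.* Put $q_t=(\psi(z_t)-a)_+$, so that $q_0=0$. In discrete time, convexity of $\psi$ and Lemma 4.2 give $q_{t+1}\le(q_t+\kappa(C_0\mathcal W_t-1))_+$. In continuous time, they give $\dot q_t\le C_0\mathcal W_t-1$ almost everywhere on $\{q_t>0\}$. In both cases,

$$q_t\le\sup_{u\le t}\int_u^t(C_0\mathcal W-1)\,dm.\tag{4.4}$$

Let $\widehat Z^i$ have the same dynamics and noise as $Z^i$, but start from fresh independent samples of $\gamma$. These processes are stationary. Let $\widehat{\mathcal W}_t$ be the $W_2$-distance from their empirical measure to $\gamma$, and put

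$$b_N^2=\frac1N\sum_i\|X^i_0-\widehat Z^i_0\|^2,\qquad b^2=\mathbb Eb_N^2>0.$$

Then $\mathcal W_t\le g^tb_N+\widehat{\mathcal W}_t$ and $W_2(\nu_t,\gamma)\le g^tb$. The argument for (4.4), applied to $\bar z$, gives $\psi(\bar z_t)\le a+C_0b$. Inequality (4.4) itself gives

$$q_t\le C_0b_N+Q_t,\qquad Q_t=\sup_{u\le t}\int_u^t(C_0\widehat{\mathcal W}-1)\,dm.$$

Since $\mathbb E\widehat{\mathcal W}_0\to0$ as $N\to\infty$, we can choose $N_0$ such that $C_0\mathbb E\widehat{\mathcal W}_0\le1/2$ for $N\ge N_0$. For integers $n\ge1$, put $I_n=C_0\int_{(t-n)_+}^t\widehat{\mathcal W}\,dm$. Then $\mathbb EI_n\le\kappa n/2$ and $Q_t\le1+\sup_n(I_n-\kappa n)_+$.

The variable $\widehat{\mathcal W}_u$ is an $N^{-1/2}$-Lipschitz function of $\widehat Z_u\in\mathbb R^{dN}$. Since $\int_0^\infty g^u\,dm=1$, the Cauchy–Schwarz inequality shows that $I_n$ is $C\sqrt{n/N}$-Lipschitz in $\widehat Z_{(t-n)_+}$ and the subsequent noise. By Lemma 2.1, for $x\ge0$,

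$$\mathbb P(Q_t>2+x)\le\sum_{n\ge1}\exp\Big(-\frac{cN(1+x+\kappa n/2)^2}n\Big)\le\sum_{n\ge1}e^{-cN(1+x+n)}.$$

Hence $\mathbb E(Q_t-2)_+^2\le C/N$. The same lemma gives $\mathbb E(\widehat{\mathcal W}_t-1)_+^2\le C/N$. Finally,

$$\mathbb E(b_N-b)^2\le\operatorname{Var}(b_N^2)/b^2\le C/N.$$

The claim follows with $R_1=a+C_0b+2$. $\square$

## 4.2 The Uniform Estimate

**Theorem 4.4.** *Assume (A1)–(A4). Fix a scheme, $\sigma>0$ and $\bar\rho_0\in\mathcal P_6$. There are $\alpha_0$ and $N_0$ such that, for each $\alpha\ge\alpha_0$, there is $C_\alpha<\infty$ with*

$$\sup_{t\ge0}\ \max_{i\le N}\ \mathbb E\|X^i_t-\bar X^i_t\|^2\le\frac{C_\alpha}N\qquad\text{for all }N\ge N_0.$$

*Proof.* The set $\mathcal B=\{\psi\le R_1+1\}$ does not depend on $\alpha$. Choose $\alpha_0\ge\alpha_1$ according to Lemma 4.1, and fix $\alpha\ge\alpha_0$. Constants may now depend on $\alpha$.

By (A1) and (A3), the function $h(x)=(\omega_\alpha(x),x\omega_\alpha(x))$ is bounded and Lipschitz. By Lemma 2.3, the variable

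$$\mathcal E_t=\sup_{z\in\mathcal B}\Big\|\int h(z+\cdot)\,d(\nu^N_t-\nu_t)\Big\|$$

satisfies $\mathbb E\mathcal E_t^2\le C/N$, uniformly in $t$. By (4.3), there is $c_1\in(0,1]$ such that $\int\omega_\alpha\,d(\nu_t+z)\ge2c_1$ for all $z\in\mathcal B$ and $t\ge1$.

We claim that, for $t\ge1$,

$$\|X^\alpha(\rho^N_t)-T_t(\bar z_t)\|\le\tfrac12\|z_t-\bar z_t\|+C(D_t+\mathcal E_t).\tag{4.5}$$

Suppose first that $z_t\in\mathcal B$ and $\mathcal E_t\le c_1$. Comparing numerators and denominators gives $\|X^\alpha(\rho^N_t)-T_t(z_t)\|\le C\mathcal E_t$, and Lemma 4.1 yields (4.5). In the remaining case, $D_t+\mathcal E_t\ge c_1$. Lemma 4.2 bounds the left side of (4.5) by $C(1+D_t)$, so (4.5) holds again.

By (4.1), the difference $z_t-\bar z_t$ is the sum of two terms. The first is $g^{t-1}(z_1-\bar z_1)$. The second is an integral of $X^\alpha(\rho^N_u)-T_u(\bar z_u)$ over $u\in[1,t)$, against a deterministic measure of mass at most $1$.

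Let $e_T=\sup_{1\le t\le T}(\mathbb E\|z_t-\bar z_t\|^2)^{1/2}$, which is finite by Lemma 4.3. From (4.5),

$$e_T\le e_1+\tfrac12e_T+CN^{-1/2}.$$

Lemma 2.4 gives $e_1\le CN^{-1/2}$ and also covers the times $t\le1$. Since $X^i_t-\bar X^i_t=z_t-\bar z_t$, the theorem follows. $\square$

## 4.3 Sharpness of the Growth Condition

The constant $K_0$ in (A4) cannot be replaced by an unbounded function, however slowly it grows.

**Theorem 4.5.** *Let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. In every dimension, there is an $f$ satisfying (A1)–(A3) and*

$$\|x\|\le\sqrt{f(x)}\le\|x\|+\varphi(\|x\|)$$

*such that $\min_i\|X^i_t\|\to\infty$ almost surely, for every scheme and all $N\ge2$ and $\alpha,\sigma>0$. Given the scheme, $\sigma$ and $\bar\rho_0\in\mathcal P_6$, it follows for all sufficiently large $\alpha$ and every $N\ge2$ that*

$$\lim_{t\to\infty}W_2\big(\operatorname{Law}(X^i_t),\bar\rho_t\big)=\infty.$$

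*Proof.* Define $y_0=0$ and $y_{k+1}=y_k+l_k$, where $l_k=\frac12\min\{\varphi(y_k),1+\sqrt{y_k}\}$. Then $y_k\to\infty$, $l_k\to\infty$ and $l_k/y_k\to0$.

Let $\sqrt F$ be continuous and vanish at $0$, with slope $5$ on the first third of each interval $[y_k,y_{k+1}]$ and slope $-1$ on the rest. Then $\sqrt{F(y_k)}=y_k$, and on this interval

$$0\le\sqrt{F(y)}-y\le\tfrac43l_k\le\varphi(y).$$

The function $f=F(\|\cdot\|)$ satisfies (A1)–(A3), because $\sqrt f$ is $5$-Lipschitz and $\|x\|\le\sqrt{f(x)}\le5\|x\|$.

On the decreasing pieces, $F'(y)\le-2y$. These pieces form a descent set of density $2/3$, so Theorem 3.4(a) applies. Fatou's lemma gives $\mathbb E\|X^i_t\|^2\to\infty$. For large $\alpha$, the second moments of $\bar\rho_t$ stay bounded by Lemma 4.1, which does not use (A4). $\square$

**Remark 4.6.** The restriction $N\ge N_0$ in Theorem 4.4 is also necessary. Fix $N\ge2$, a scheme and $\sigma=1$. Choose $\theta_\pm$ with $3\theta_->2\theta_+$, and use the constant length $l_k=60L$ in the construction above. Then (A4) holds. The shortened intervals in the proof of Theorem 3.4(a) have density $3/5$, so that proof still gives escape, for every $\alpha>0$.

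## 4.4 Comparison and Outlook

The table compares the available bounds on the root-mean-square coupling error for large $\alpha$.

| Assumptions | Finite horizon [11] | Infinite horizon |
|---|---|---|
| (A1)–(A3) | $\mathcal O(N^{-1/2})$ | Can diverge for every $N\ge2$ |
| (A1)–(A4) | $\mathcal O(N^{-1/2})$ | $\mathcal O(N^{-1/2})$ for $N\ge N_0$ |

Example 3.7 satisfies (A1)–(A4), so Theorems 3.6 and 4.4 both apply to it. They concern different limits: the first fixes $N$, while the second fixes $\sigma$ and $\alpha$.

Several questions remain. We have not treated descent density exactly $1/2$, estimated the speed of escape, or optimized the dependence of $C_\alpha$ on $\alpha$. We also do not know the rate function for non-radial objectives in dimension $d\ge2$.

# 5 Conclusion

For δ-CBO, consensus freezing and consensus hopping, a finite swarm and its mean-field limit can have different destinations. The mean-field law samples all of space and finds the lowest value of $f$. A finite cloud on long, steep slopes is governed by the signed length $\int\operatorname{sgn}F'$. This can place its equilibrium in the wrong well or send it to infinity. Uniform-in-time propagation of chaos is restored when $\sqrt f$ stays within bounded distance of a norm, and no larger growth of that distance suffices in general.

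# Supporting Material: Proof of Lemma 3.1

Put $\Lambda_\tau(\theta)=\log\mathbb Ee^{-\theta\xi_\tau}$. By the law of $\widetilde Y_u$,

$$\frac{\mathbb E\xi_\tau}\tau\longrightarrow\mu:=\kappa\,\mathbb E\max_i\langle e,\eta^i\rangle,$$

and $\mu>0$ because $N\ge2$.

Consider a shift of the noise with Cameron–Martin norm $1$. By $\int_0^\infty g^u\,dm=1$ and Cauchy–Schwarz, it changes the integral in $\xi_\tau$ by at most $\sqrt{2\tau}$. This integral is independent of $\langle e,\beta_\tau\rangle\sim\mathcal N(0,v\tau)$, and $0<v\le1$. Jensen's inequality and Lemma 2.1 therefore give

$$-\theta\,\mathbb E\xi_\tau+\tfrac12v\tau\theta^2\le\Lambda_\tau(\theta)\le-\theta\,\mathbb E\xi_\tau+2\tau\theta^2.\tag{S.1}$$

In particular, the convex functions $\Lambda_\tau/\tau$ are uniformly bounded on compact sets, and hence uniformly Lipschitz there.

Every exponential moment of $\zeta_\tau$ is bounded uniformly in $\tau$. For $p>1$, two applications of Hölder's inequality yield

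$$p\,\Lambda_\tau(\theta/p)-C_{p,b}\le\log\mathbb Ee^{-\theta\xi_\tau+b\zeta_\tau}\le\tfrac1p\Lambda_\tau(p\theta)+C_{p,b}.$$

Divide by $\tau$, let $\tau\to\infty$, and then let $p\downarrow1$. We obtain

$$\log\mathbb Ee^{-\theta\xi_\tau+b\zeta_\tau}=\Lambda_\tau(\theta)+o(\tau).\tag{S.2}$$

Restarting the noise at time $\tau$ gives $\widetilde Y_{\tau+u}=g^u\widetilde Y_\tau+\widetilde Y'_u$, where $\widetilde Y'$ is an independent copy of $\widetilde Y$. Thus $|\xi_{\tau+n}-\xi_\tau-\xi'_n|\le\zeta_\tau$, where $\xi'_n$ is a copy of $\xi_n$ independent of $(\xi_\tau,\zeta_\tau)$. Hence

$$\Lambda_{\tau+n}(\theta)\le\log\mathbb Ee^{-\theta\xi_\tau+|\theta|\zeta_\tau}+\Lambda_n(\theta).$$

Iterating this inequality and using (S.2), we find

$$\limsup_{n\to\infty}\frac{\Lambda_n(\theta)}n\le\liminf_{\tau\to\infty}\frac{\Lambda_\tau(\theta)}\tau.$$

So $\Lambda$ exists and is convex, and by (S.2) it does not depend on $b$. By (S.1),

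$$-\mu\theta+\tfrac12v\theta^2\le\Lambda(\theta)\le-\mu\theta+2\theta^2.$$

Thus $\Lambda(0)=0$, and $\Lambda$ is negative for small positive $\theta$ and positive for large $\theta$. Convexity gives a unique positive zero $\theta_*$, with the stated signs on either side. $\square$
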